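\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hP}{\widehat{\Pi}}

\title{A short derivation of the stationary generating function of a two-class queue with constant retrial policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a single server with two Poisson streams, two orbits with constant retrial rates, and general class dependent service times with finite second moments. Dimitriou expressed the stationary generating function of the orbit sizes at departure epochs through a Riemann boundary value problem. We give a short proof of this representation, valid whenever a stationary distribution exists. An algebraic identity for the kernel lets us write down the solution as a power series and verify it by substitution. The integral representation then follows from Cauchy's formula, with no case distinctions and no solvability theory for boundary value problems. The original statement needs corrections to the index, to one auxiliary integral and to two constants, and we supply them.
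\end{abstract}

\section{Introduction}
In a retrial queue a blocked customer waits in an orbit and applies for service again later; see \cite{art,fal}. Under the constant retrial policy, a non-empty orbit produces attempts at a rate that does not depend on its size. With two orbits, the orbit sizes at departure epochs form a random walk in the quarter plane whose upward jumps are unbounded.

\subsection{Related work}
Avrachenkov, Nain and Yechiali \cite{any} treated two orbits with a common exponential service time, as a model of competing streams in a multiple access channel. Following Fayolle and Iasnogorodski \cite{fi}, they solved a Riemann--Hilbert problem. Dimitriou \cite{dim} allowed three general service time distributions, one for each orbit and one for primary customers, and used the method of Cohen and Boxma \cite{cb,coh}. His main result \cite[Theorems 1 and 2]{dim} represents the two unknown boundary functions by Cauchy integrals. The argument locates two contours relative to the unit circle, invokes analytic continuation, examines the zeros and the index of a coefficient case by case, and solves a non-homogeneous Riemann problem. We know of no other derivation for this model. When primary and orbiting customers of a class have the same service time distribution, the stability criterion is due to Avrachenkov, Morozov and Nekrasova \cite{amn}.

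Several of our tools are borrowed. The two-term form of the functional equation, and the fact that stability forces one interior drift to be negative, appear for exponential service times in \cite{any}. Identity (\ref{hit}) below is the known equation behind the hitting point identity \cite{coh2,kh}. Splitting a logarithm and exponentiating the parts is the classical route to Spitzer's identity \cite{spi,wen}; see \cite{bi} for Wiener--Hopf factors in two coupled queues. Divisibility by the kernel is used in \cite{hrt} to construct discrete harmonic functions. The contours of Section \ref{bvp} are those of \cite{dim}.

\subsection{Our contribution}
The new step is the identity
\[
K=(1-a_1)A_1+(1-a_2)A_2
\]
between the kernel $K$ and the two other coefficients of the functional equation. Here $a_1,a_2$ are explicit power series with non-negative coefficients, and stability says that each has total mass less than one. So $\log\frac{1-a_2}{1-a_1}$ is an absolutely convergent power series. Modulo $K$ it splits into a series in $z_1$ and a series in $z_2$, whose exponentials give the boundary functions.

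This determines the generating function without any study of the zeros of the kernel (Theorem \ref{t1}). The representation of \cite{dim} is then an application of Cauchy's formula (Theorem \ref{t2}). It holds in the whole stability region, without the restrictions of \cite[Lemma 3]{dim}, and the symmetrical system needs no separate treatment. It cannot hold exactly as printed in \cite{dim}; subsection \ref{comp} lists the corrections.

No result of \cite{dim} is assumed. Apart from textbook facts we cite only the classical conformal gluing theorem, which is also used in \cite{dim}. Its sole role is to define the mappings in the statement of Theorem \ref{t2}.

Section \ref{model} sets up the model and Section \ref{gen} proves the identity. Section \ref{sol} solves the functional equation, and Section \ref{bvp} derives the integral representation. The two lemmas are proved in the Appendix.

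\section{The model}\label{model}
Customers of class $j=1,2$ arrive in independent Poisson streams of rates $\lambda_j>0$. A class $j$ customer who finds the server busy joins orbit $j$. While non-empty, that orbit makes attempts at rate $\theta_j>0$. A customer admitted from orbit $j$ has service time $B_j$, and a customer admitted on arrival has service time $B_3$. Service times are independent of each other and of the arrivals and attempts. As in \cite{dim}, $B_j$ has Laplace--Stieltjes transform $\beta_j^*$, mean $\bar b_j>0$ and finite second moment $\bar b_j^{(2)}$. Put
\[
\lambda=\lambda_1+\lambda_2,\quad \theta=\theta_1+\theta_2,\quad r_j=\lambda_j/\lambda,\quad \delta=r_1z_1+r_2z_2,\quad z^x=z_1^{x_1}z_2^{x_2}.
\]
The numbers of arrivals during $B_j$ have generating function $\beta_j=\beta_j(\delta)=\beta_j^*(\lambda(1-\delta))$.

The orbit sizes $X(n)$ just after the $n$th departure form an irreducible Markov chain on $\mathbb{Z}_+^2$. Let $D(x)=\lambda+\theta_1\mathbf{1}_{x_1>0}+\theta_2\mathbf{1}_{x_2>0}$. In state $x$, the next customer served is a new arrival with probability $\lambda/D(x)$, and comes from orbit $j$ with probability $\theta_j\mathbf{1}_{x_j>0}/D(x)$. For a stationary distribution $\pi$ we seek
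\[
\Pi(z_1,z_2)=\sum_x\pi_xz^x,\qquad \hP_1(z_1)=\frac{\Pi(z_1,0)}{\Pi(0,0)},\qquad \hP_2(z_2)=\frac{\Pi(0,z_2)}{\Pi(0,0)}.
\]

It is simpler to work with $F=\sum_x\pi_xz^x/D(x)$ and its sections $F_1=F(z_1,0)$, $F_2=F(0,z_2)$. Then
\begin{equation}\label{pi}
\Pi=\lambda F+\theta_1(F-F_2)+\theta_2(F-F_1).
\end{equation}
The balance equations say that this equals $\lambda\beta_3F+\theta_1\beta_1(F-F_2)/z_1+\theta_2\beta_2(F-F_1)/z_2$. Equivalently,
\begin{equation}\label{fe}
KF=A_1F_2+A_2F_1,
\end{equation}
where
\begin{equation}\label{ker}
A_1=\theta_1z_2(z_1-\beta_1),\quad A_2=\theta_2z_1(z_2-\beta_2),\quad K=A_1+A_2+\lambda(1-\beta_3)z_1z_2.
\end{equation}
Our $K$ is $\lambda+\theta$ times the kernel of \cite{dim}. The computation is linear, so any summable real sequence is invariant for the chain if and only if the corresponding $F$ satisfies (\ref{fe}).

\section{General results}\label{gen}
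\subsection{The stability condition}
Suppose that $\pi$ exists. Put $\nu_1=\theta_1(F(1,1)-F_2(1))$ and $\nu_2=\theta_2(F(1,1)-F_1(1))$. In (\ref{fe}) set one variable equal to $1$, divide by one minus the other, and let the other increase to $1$. This gives
\[
\nu_j=\lambda_jm\quad(j=1,2),\qquad\text{where } m=\lambda\bar b_3F(1,1)+\nu_1\bar b_1+\nu_2\bar b_2>0.
\]
With $\rho=\lambda_1\bar b_1+\lambda_2\bar b_2$ we get $(1-\rho)m=\lambda\bar b_3F(1,1)$. Hence $\rho<1$ and $\nu_j=\theta_j\kappa_jF(1,1)$, where
\[
\kappa_j=\frac{\lambda_j\lambda\bar b_3}{\theta_j(1-\rho)}.
\]
Together with $\Pi(1,1)=1$ this yields
\begin{equation}\label{lin}
\frac{F_1(1)}{1-\kappa_2}=\frac{F_2(1)}{1-\kappa_1}=F(1,1)=\frac1{\lambda+\theta_1\kappa_1+\theta_2\kappa_2}.
\end{equation}
The first two denominators are positive because $F_j(1)>0$. Thus a stationary distribution can exist only if
\begin{equation}\label{stab}
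\rho<1\qquad\text{and}\qquad \kappa:=\max(\kappa_1,\kappa_2)<1.
\end{equation}
From now on we assume (\ref{stab}); the existence of $\pi$ will be proved.

The conditions used in \cite{dim} are $\lambda_jM<\theta_j$ for both $j$, where $M=\lambda\bar b_3+\theta_1\bar b_1+\theta_2\bar b_2$. They give $M>\lambda\bar b_3+\rho M$, so $\rho<1$ and $\kappa_j<\lambda_jM/\theta_j<1$. They are therefore covered by (\ref{stab}).

\subsection{An identity for the kernel}
The contours of Section \ref{bvp} may leave the unit disc, so we keep track of a second pair of radii:
\[
\zeta_j=\frac{\sqrt{\theta_j/r_j}}{\sigma},\qquad \sigma=\sqrt{r_1\theta_1}+\sqrt{r_2\theta_2}.
\]
They satisfy
\begin{equation}\label{zeta}
r_1\zeta_1+r_2\zeta_2=1,\qquad \theta_1/\zeta_1+\theta_2/\zeta_2=\sigma^2\le\theta,\qquad \kappa_j\zeta_j\le\kappa.
\end{equation}
The first inequality is Cauchy--Schwarz, with equality only if $\zeta=(1,1)$. The second holds because $\zeta_j=\kappa_j^{-1/2}/(r_1\kappa_1^{-1/2}+r_2\kappa_2^{-1/2})\le(\kappa/\kappa_j)^{1/2}$.

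Let $\A$ be the Banach algebra of real power series $f=\sum_xf_xz^x$ with
\[
\|f\|=\max\Big(\sum_x|f_x|,\ \sum_x|f_x|\zeta^x\Big)<\infty.
\]
Then $\|\delta\|=1$. The tail generating function $T_j=(1-\beta_j)/(1-\delta)$ is a series in $\delta$ with non-negative coefficients of sum $\lambda\bar b_j$. So $\|r_1T_1+r_2T_2\|=\rho<1$, and we may define
\begin{equation}\label{aj}
a_j=\frac{r_jz_j}{\theta_j}\,q,\qquad q=\frac{\lambda T_3}{1-r_1T_1-r_2T_2}.
\end{equation}
These series have non-negative coefficients, and $\|a_j\|=\max(\kappa_j,\kappa_j\zeta_j)\le\kappa<1$.

Since $r_1\beta_1+r_2\beta_2-\delta=(1-\delta)(1-r_1T_1-r_2T_2)$, we have
\[
a_1A_1+a_2A_2=z_1z_2\,q\,(\delta-r_1\beta_1-r_2\beta_2)=-\lambda(1-\beta_3)z_1z_2.
\]
Comparing with (\ref{ker}), we obtain
\begin{equation}\label{key}
K=(1-a_1)A_1+(1-a_2)A_2.
\end{equation}

\section{Solution of the functional equation}\label{sol}
Equations (\ref{fe}) and (\ref{key}) suggest that $F_1/F_2=(1-a_2)/(1-a_1)$ wherever $K=0$. We therefore introduce
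\begin{equation}\label{H}
H=\sum_{x\ne0}H_xz^x:=\log\frac{1-a_2}{1-a_1}=\sum_{n\ge1}\frac{a_1^n-a_2^n}{n}\in\A,
\end{equation}
and separate its variables modulo $K$.

Let $Y(n)$ be the random walk on $\mathbb{Z}^2$ whose steps are distributed as those of $X$ when both orbits are non-empty. Write $\E_x$ for expectation when $Y(0)=x$, and let $\tau\ge0$ be the first time at which $Y$ is on an axis. Define
\begin{equation}\label{h}
\begin{aligned}
h_1(z_1)&=\sum_{x\ne0}H_x\,\E_x\big[z_1^{Y_1(\tau)};\,Y_2(\tau)=0\big],\\
h_2(z_2)&=-\sum_{x\ne0}H_x\,\E_x\big[z_2^{Y_2(\tau)};\,Y_1(\tau)=0\big].
\end{aligned}
\end{equation}

\begin{lemma}\label{l1}
Under (\ref{stab}), $h_1,h_2\in\A$, $h_1(0)=h_2(0)=0$, and $H=h_1-h_2+KQ$ for some $Q\in\A$.
\end{lemma}
\begin{proof}
The proof, a telescoping sum along the path of $Y$, is in the Appendix.
\end{proof}

Put $U=e^{h_1}/(1-a_2)\in\A$. By the lemma, $e^{h_2}/(1-a_1)=Ue^{KQ}$. Using (\ref{key}),
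\begin{align*}
A_1e^{h_2}+A_2e^{h_1}&=U\big[(1-a_1)A_1e^{KQ}+(1-a_2)A_2\big]\\
&=U\big[K+(1-a_1)A_1(e^{KQ}-1)\big]=K\Phi,
\end{align*}
where
\[
\Phi=U\Big[1+(1-a_1)A_1\sum_{n\ge1}\frac{K^{n-1}Q^n}{n!}\Big]\in\A.
\]
On $z_2=0$ we have $A_1=0$ and $K=A_2\not\equiv0$, so $\Phi(z_1,0)=e^{h_1}$. In the same way $\Phi(0,z_2)=e^{h_2}$. Thus $\Phi$ solves (\ref{fe}), and $\mu_x=D(x)\Phi_x$ is a summable invariant sequence with $\mu_0=\lambda$.

Let $P$ be the transition matrix of $X$. Then $|\mu|\le|\mu|P$, and both sides have the same finite mass, so $|\mu|$ is invariant. The irreducible chain is therefore positive recurrent. The finite invariant measures $|\mu|\pm\mu$ are multiples of $\pi$, and hence so is $\mu$. We conclude that $F=F(0,0)\Phi$. Substitution in (\ref{pi}) and (\ref{lin}) proves the following.

\begin{theorem}\label{t1}
The chain of Section \ref{model} has a stationary distribution if and only if (\ref{stab}) holds. In that case
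\begin{equation}\label{bd}
\hP_j(z_j)=\frac{(\lambda+\theta_j)e^{h_j(z_j)}-\theta_j}{\lambda},\qquad j=1,2,
\end{equation}
and this power series converges absolutely for $|z_j|\le\max(1,\zeta_j)$. For $|z_1|,|z_2|\le1$,
\begin{equation}\label{full}
\Pi(z_1,z_2)=\frac{(1-\kappa_2)e^{-h_1(1)}}{\lambda+\theta_1\kappa_1+\theta_2\kappa_2}
\left[(\lambda+\theta)\frac{A_1e^{h_2}+A_2e^{h_1}}{K}-\theta_1e^{h_2}-\theta_2e^{h_1}\right],
\end{equation}
where the quotient extends continuously to the zeros of $K$.
\end{theorem}

\section{The Riemann boundary value problem}\label{bvp}
We now evaluate $h_1,h_2$ as Cauchy integrals, in which the law of $Y(\tau)$ no longer appears.

\subsection{Analysis of the kernel}
For $0\le\delta\le1$ put
\[
\Delta=\theta+\lambda(1-\beta_3),\qquad u_j=r_j\theta_j\beta_j/\Delta,\qquad v=\sqrt{u_1u_2}.
\]
Then $r_1r_2K/\Delta=(r_1z_1-u_1)(r_2z_2-u_2)-v^2$. Hence $K(\gamma_1(\phi),\gamma_2(\phi))=0$ for
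\begin{equation}\label{gam}
\gamma_1(\phi)=\frac{u_1+ve^{i\phi}}{r_1},\qquad \gamma_2(\phi)=\frac{u_2+ve^{-i\phi}}{r_2},
\end{equation}
provided that $u_1,u_2,v$ are evaluated at a root of
\begin{equation}\label{root}
\delta=u_1(\delta)+u_2(\delta)+2v(\delta)\cos\phi.
\end{equation}

\begin{lemma}\label{l2}
Under (\ref{stab}), equation (\ref{root}) has exactly one root $\delta(\phi)\in[0,1]$, and $\delta(\phi)<1$ for $0<\phi<2\pi$. The functions $\gamma_j$ are twice continuously differentiable, $\gamma_j'\neq0$ and $|\gamma_j|\le\zeta_j$. They trace simple closed contours, $C_1$ counterclockwise and $C_2$ clockwise. The origin lies either on both contours, or inside one and outside the other.
\end{lemma}
\begin{proof}
The proof, by convexity, is in the Appendix.
\end{proof}

Write $C^+$ for the interior of a contour $C$, and $C^-$ for its exterior including $\infty$. The conformal gluing theorem \cite{coh,gak,lit} reads as follows. Let $\gamma_1,\gamma_2$ parametrize simple closed contours $C_1,C_2$ by $\mathbb{R}/2\pi\mathbb{Z}$, in opposite directions, with non-vanishing H\"older continuous derivatives. Then there are a smooth simple closed contour $L$, a homeomorphism $\psi:L\to\mathbb{R}/2\pi\mathbb{Z}$, and conformal bijections
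\[
z_1(\cdot):L^+\to C_1^+,\qquad z_2(\cdot):L^-\to C_2^+,
\]
which extend to homeomorphisms of the closures and satisfy $z_j(w)=\gamma_j(\psi(w))$ on $L$.

Fix any such system, and let $w_j(\cdot)$ be the inverse of $z_j(\cdot)$. Orient $L$ counterclockwise. After an affine change of $w$ we have $0\in L^+$ and $1\in L$.

\subsection{The integral representation}
The coefficients of the Riemann problem in \cite{dim} are
\[
G=-\frac{1-\widetilde B/z_2}{1-\widetilde A/z_1},\qquad g=1-G-\frac{1-\beta_3}{1-\widetilde A/z_1},
\]
evaluated at $(z_1(w),z_2(w))$ for $w\in L$, where
\[
\widetilde A=\frac{\theta_1\beta_1+\lambda z_1\beta_3}{\lambda+\theta_1},\qquad \widetilde B=\frac{\theta_2\beta_2+\lambda z_2\beta_3}{\lambda+\theta_2}.
\]
If $\psi(w)\ne0,\pi$, then $z_1z_2(1-\beta_3)\ne0$, and $K=0$ can be written in the three forms
\[
1-\frac{\widetilde A}{z_1}=\frac{-A_2}{(\lambda+\theta_1)z_1z_2},\qquad
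1-\frac{\widetilde B}{z_2}=\frac{-A_1}{(\lambda+\theta_2)z_1z_2},\qquad
1-\beta_3=-\frac{A_1+A_2}{\lambda z_1z_2}.
\]
By the third, $A_1$ and $A_2$ are not both zero. By (\ref{key}) neither is zero, and $-A_1/A_2=e^H$. Therefore
\begin{equation}\label{G}
G=\frac{\lambda+\theta_1}{\lambda+\theta_2}\,e^H,\qquad g=\frac{\theta_2G-\theta_1}{\lambda}.
\end{equation}
These formulas extend $G$ and $g$ continuously to all of $L$. In particular $G$ has the continuous logarithm $\log G=\log\frac{\lambda+\theta_1}{\lambda+\theta_2}+H$, so its index is zero.

For $w\notin L$ define
\begin{gather*}
\Gamma(w)=\frac1{2\pi i}\int_L\frac{\log G(t)}{t-w}\,dt,\qquad
\Gamma_1(w)=\frac1{2\pi i}\int_L\frac{\log G(t)-\log t}{t-w}\,dt,\\
\Psi(w)=\frac1{2\pi i}\int_L\frac{g(t)e^{-\Gamma_1^+(t)}}{t-w}\,dt.
\end{gather*}
Here $\log t$ varies continuously from $0$ to $2\pi i$ as $t$ goes round $L$ from $1$. Superscripts $\pm$ denote boundary values from $L^\pm$. Part (ii) below is the representation of \cite{dim}, and part (i) is a shorter form of it.

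\begin{theorem}\label{t2}
Assume (\ref{stab}). The functions $\hP_1(z_1(w))$ and $\hP_2(z_2(w))$ are regular in $L^+$ and $L^-$ respectively, are continuous up to $L$, and satisfy
\begin{equation}\label{rp}
\hP_1(z_1(w))=G(w)\hP_2(z_2(w))+g(w),\qquad w\in L.
\end{equation}
Choose $k$ with $0\in C_k^+\cup C_k$, and put $c=(1+\theta_k/\lambda)e^{-\Gamma(w_k(0))}$. For $z_j\in C_j^+$ and $w_j=w_j(z_j)$ the following hold.
\begin{enumerate}
\item[(i)] $\hP_j(z_j)=c\,e^{\Gamma(w_j)}-\theta_j/\lambda$ for $j=1,2$.
\item[(ii)] With $c_1=c-\theta_2/\lambda$, and $c_0$ given by $e^{\Gamma_1(0)}[\Psi(0)+c_0]=c\,e^{\Gamma(0)}-\theta_1/\lambda$,
\begin{align*}
\hP_1(z_1)&=e^{\Gamma_1(w_1)}\,[\Psi(w_1)+c_1w_1+c_0],\\
\hP_2(z_2)&=w_2^{-1}e^{\Gamma_1(w_2)}\,[\Psi(w_2)+c_1w_2+c_0].
\end{align*}
\end{enumerate}
At points of $C_j$ these formulas, and the definition of $c$, hold as limits from $C_j^+$.
\end{theorem}

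\begin{proof}
The closure of $C_j^+$ lies in the disc $|z_j|\le\zeta_j$, so Theorem \ref{t1} gives regularity and continuity. We use Cauchy's formula in the following form. If $\Omega$ is regular in $L^+\cup L^-$ and continuous up to $L$ from each side, then
\begin{equation}\label{cau}
\frac1{2\pi i}\int_L\frac{\Omega^+(t)-\Omega^-(t)}{t-w}\,dt=\Omega(w)-\Omega(\infty),\qquad w\notin L.
\end{equation}
Below, $j=1$ on $L^+$ and $j=2$ on $L^-$.

(i) Take $\Omega(w)=h_j(z_j(w))+\log(1+\theta_j/\lambda)$. By (\ref{bd}), $e^{\Omega}=\hP_j+\theta_j/\lambda$. Since $K(z_1(w),z_2(w))=0$ on $L$, Lemma \ref{l1} gives $\Omega^+-\Omega^-=\log G$. Exponentiating and using (\ref{G}) gives (\ref{rp}). By (\ref{cau}), $\Gamma=\Omega-\Omega(\infty)$. This is (i) with $c=e^{\Omega(\infty)}$, and $\hP_k(0)=1$ gives the stated value of $c$.

(ii) Let $J=\Gamma_1-\Gamma$, so that $J(0)=-\pi i$ and $J(\infty)=0$. Integration by parts gives $J'=1/(1-w)$ on $L^+$ and $J'=1/(1-w)+1/w$ on $L^-$. Hence
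\[
e^{\Gamma_1}=\frac{e^{\Gamma}}{w-1}\ \text{ on }L^+,\qquad w^{-1}e^{\Gamma_1}=\frac{e^{\Gamma}}{w-1}\ \text{ on }L^-.
\]
By (\ref{rp}) and $\Gamma^+-\Gamma^-=\log G$, the function $W(w)=(w-1)e^{-\Gamma(w)}\hP_j(z_j(w))$ has the jump $ge^{-\Gamma_1^+}$ across $L$. At infinity it has an expansion $c_1w+c_0+O(1/w)$. Applying (\ref{cau}) to $W-c_1w-c_0$ gives $W=\Psi+c_1w+c_0$, which is (ii). The constants are found by comparing with (i) at $w=\infty$ and $w=0$.
\end{proof}

By (\ref{bd}) and analytic continuation, either formula determines $e^{h_j}$ on the closed unit disc. Then (\ref{full}) gives $\Pi$, including its normalization.

\subsection{Comparison with the original statement}\label{comp}
The contours $C_j$, the coefficients $G,g$, the problem (\ref{rp}) and the two expressions in (ii) are those of \cite[Section 5]{dim}. Three things have been corrected.
\begin{enumerate}
\item The index of $G$ is $0$, by (\ref{G}). The value $1$ in \cite{dim} comes from taking the origin to be inside both contours, which Lemma \ref{l2} excludes.
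\item In \cite{dim} the density of $\Gamma_1$ is printed as $\log G(t)$. The factor $w_2^{-1}$ in (ii) requires $\log G(t)-\log t$.
\item The right-hand sides of our two conditions on $c_1,c_0$ are $\hP_2(z_2(\infty))$ and $\hP_1(z_1(0))$. In \cite{dim} both are set equal to $1$, through the normalization $z_1(0)=z_2(\infty)=0$. That normalization would again require the origin to be inside both contours.
\end{enumerate}

\paragraph{The modified symmetrical model.} Let $\lambda_1=\lambda_2$, $\theta_1=\theta_2$ and $\beta_1=\beta_2$, as in \cite[Section 4]{dim}. Then $\zeta=(1,1)$ and $\gamma_2=\overline{\gamma_1}$, and both contours pass through the origin at $\phi=\pi$. We may take for $L$ the unit circle, for $z_1(\cdot)$ a Riemann map onto $C_1^+$ that is real on the real axis, and $z_2(w)=z_1(1/w)$. Theorem \ref{t2} applies as it stands.

\section{Conclusion and future work}
Identity (\ref{key}) turns the stability condition into the norm bound $\|a_j\|<1$. The existence of the stationary distribution, the regularity of the boundary functions and the value of the index all rest on that bound. The identity has an analogue for $N$ orbits. The boundary functions then share variables, however, and we do not know how to extend the separation step of Section \ref{sol}.

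\section*{Appendix}
\paragraph{Proof of Lemma \ref{l1}.}
A step of $Y$ has generating function
\[
\eta(z)=\frac{\lambda\beta_3+\theta_1\beta_1/z_1+\theta_2\beta_2/z_2}{\lambda+\theta}=1-\frac{K}{(\lambda+\theta)z_1z_2}.
\]
A step lowers at most one coordinate, and by at most one. So, from $x\in\mathbb{Z}_+^2\setminus\{0\}$, the walk stays in $\mathbb{Z}_+^2\setminus\{0\}$ up to and including time $\tau$. In particular $h_j(0)=0$.

Choose $l$ with $\theta_l/\lambda_l$ maximal. The mean step of $Y_l$ is $(\lambda_lM-\theta_l)/(\lambda+\theta)$. It is negative, say $-\varepsilon$, because $\lambda_l\theta_j/\theta_l\le\lambda_j$ gives
\[
\lambda_lM/\theta_l\le(1-\rho)\kappa_l+\rho<1.
\]
From $0\le\E_xY_l(\tau\wedge n)=x_l-\varepsilon\,\E_x(\tau\wedge n)$ we get $\E_x\tau\le x_l/\varepsilon$.

Let $S_x=\E_xz^{Y(\tau)}$ and $N_x=\E_x\sum_{n<\tau}z^{Y(n)}$. Both have non-negative coefficients, and $N_x$ is divisible by $z_1z_2$. Taking expectations in $z^x-z^{Y(\tau)}=\sum_{n<\tau}(z^{Y(n)}-z^{Y(n+1)})$ gives
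\begin{equation}\label{hit}
z^x-S_x=(1-\eta)N_x=K\,\frac{N_x}{(\lambda+\theta)z_1z_2}.
\end{equation}
Multiply by $H_x$ and sum over $x$. Since $\sum_xH_xS_x=h_1-h_2$, the lemma follows once $\sum_x|H_x|(S_x+N_x)$ is shown to be finite at $z=(1,1)$ and at $z=\zeta$.

At $(1,1)$ we have $S_x+N_x=1+\E_x\tau\le1+x_l/\varepsilon$. The numbers $|H_x|$ are bounded by the coefficients of $-\log(1-a_1)-\log(1-a_2)$. That series has finite first derivatives at $(1,1)$, because $T_j'(1)=\lambda^2\bar b_j^{(2)}/2<\infty$. So the sum is finite.

If $\zeta\ne(1,1)$, then $\eta(\zeta)=(\lambda+\sigma^2)/(\lambda+\theta)<1$ by (\ref{zeta}). Thus
\[
S_x(\zeta)+N_x(\zeta)\le\sum_{n\ge0}\E_x\zeta^{Y(n)}=\frac{\zeta^x}{1-\eta(\zeta)},
\]
and the sum is finite because $H\in\A$. \qed

\paragraph{Proof of Lemma \ref{l2}.}
On $[0,1]$ each $\beta_j(\delta)=\E e^{\lambda(\delta-1)B_j}$ is positive and log-convex, with positive derivative. Log-convexity is preserved by sums, products and square roots. So the same properties hold for $1/\Delta=\sum_{n\ge0}\lambda^n\beta_3^n/(\lambda+\theta)^{n+1}$, and then for $u_1,u_2,v$. All these functions are $C^2$. Hence $f=u_1+u_2+2v=(\sqrt{u_1}+\sqrt{u_2})^2$ is convex, with $f(0)>0$ and $f(1)=\sigma^2/\theta\le1$.

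Let $\delta_0$ be the least fixed point of $f$. We claim that $f'<1$ on $[0,\delta_0]$ and $f(\delta)<\delta$ on $(\delta_0,1]$. If $f(1)<1$, this follows from convexity. If $f(1)=1$, then $\theta_j=r_j\theta$ and $u_j(1)=r_j^2$, so
\[
f'(1)=\sum_{j=1}^2r_j\frac{u_j'(1)}{u_j(1)}=\rho+\frac{\lambda^2\bar b_3}{\theta}=\rho+(1-\rho)\kappa<1.
\]
The claim then holds with $\delta_0=1$.

Put $p(\delta)=\delta-u_1-u_2-2v\cos\phi$. Then $p(0)\le0$, $p(\delta)\ge\delta-f(\delta)$, and $p'\ge1-f'>0$ on $[0,\delta_0]$. So $p$ has exactly one zero $\delta(\phi)$ in $[0,1]$, and $\delta(\phi)\le\delta_0$. This zero is even in $\phi$. By the implicit function theorem it is $C^2$, and
\[
\delta'(\phi)=-\frac{2v\sin\phi}{p'(\delta(\phi))}<0\qquad(0<\phi<\pi).
\]
In particular $\delta(\phi)<1$ for $0<\phi<2\pi$.

From (\ref{gam}) and (\ref{root}),
\[
|r_j\gamma_j|^2=\delta\,u_j(\delta)\le r_j\theta_j/\theta\le(r_j\zeta_j)^2.
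\]
The equality also shows that $|\gamma_j|^2$ has negative derivative on $(0,\pi)$. Thus $\gamma_j$ is injective on $[0,\pi]$ and $\gamma_j'\ne0$ on $(0,\pi)$. At $\phi=0,\pi$ we have $r_j\gamma_j'=\pm iv\ne0$. For $0<\phi<\pi$ the point $\gamma_1$ lies in the upper half-plane and $\gamma_2$ in the lower one, and $\gamma_j(-\phi)=\overline{\gamma_j(\phi)}$. So the contours are simple and have the stated orientations, and $C_j^+$ meets the real axis in the interval $(\gamma_j(\pi),\gamma_j(0))$.

Finally, $\gamma_j(0)>0$, while
\[
r_1\gamma_1(\pi)=\sqrt{u_1}\,(\sqrt{u_1}-\sqrt{u_2}),\qquad r_2\gamma_2(\pi)=\sqrt{u_2}\,(\sqrt{u_2}-\sqrt{u_1}).
\]
These two numbers are both zero or have opposite signs, which locates the origin. \qed

\paragraph{Service times with infinite variance.}
Although the model of Section \ref{model} does not require it, we note that both theorems hold with finite means alone. Second moments were used in two places.

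The first was to show that $Q\in\A$. Without them we still have $h_j\in\A$, and (\ref{hit}) still gives $H=h_1-h_2$ at the zeros of $K$ with $|z_j|\le\zeta_j$. This is all that Section \ref{bvp} takes from Lemma \ref{l1}. To recover Theorem \ref{t1}, apply it to the service times $B_j\wedge n$, which satisfy (\ref{stab}), and let $n\to\infty$. The series $T_j$, and hence $\beta_j$ and $H$, converge in $\A$. For each $x$ the law of $Y(\tau)$ converges in total variation, since the step law does and $\tau<\infty$ almost surely. So the coefficients of $h_j$ converge in $\ell^1$, and $\pi_0$ has a positive limit by (\ref{full}). Each balance equation has finitely many terms, so any subsequential pointwise limit of the stationary distributions is a non-zero finite invariant measure. Thus $\pi$ exists and satisfies (\ref{bd}), and (\ref{full}) follows from (\ref{pi}), (\ref{fe}) and (\ref{lin}).

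The second was the smoothness of $\gamma_j$ at $\phi=0$. With finite means, $\gamma_j$ is $C^1$ everywhere and $C^2$ for $0<\phi<2\pi$. We have $\beta_j''\le\lambda\bar b_j/(1-\delta)$. The formula for $\delta'$ gives $\delta'=O(|\sin\phi|)$ and bounds $1-\delta(\phi)$ below by a positive multiple of $1-\cos\phi$. Hence $\gamma_j''=O(1+\sin^2\phi/(1-\delta(\phi)))=O(1)$. So $\gamma_j'$ is Lipschitz, which suffices for the gluing theorem.

\end{document}
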